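# A Short Consistency Proof for the Constrained Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Knowledge Gradient (cKG) of Ungredda and Branke selects evaluations for problems whose objective and constraints are costly black boxes. Its main guarantee is that, on a finite design space, it identifies the optimal solution as the budget grows. In this paper, we prove this guarantee from two elementary lemmas, without martingales. The key step is that a design sampled infinitely often contributes a horizontal line to the one-step lookahead, so that every sloping line gives a positive acquisition value. The proof holds for every fixed objective and set of constraints. We also show that an auxiliary claim in the original argument, that all designs are sampled infinitely often, is false as stated, and we correct it.

## 1 Introduction

Bayesian optimisation chooses each expensive evaluation by maximising an acquisition function computed from a Gaussian process (GP) model. A rule that looks only one step ahead might stop exploring too early, so its consistency requires a proof.

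For cKG, Ungredda and Branke (2021) argue through four lemmas and two theorems. Their Theorem 1 asserts that every design is sampled infinitely often. Their main result, Theorem 2, combines this with martingale convergence to conclude that the optimiser is identified once all acquisition values vanish.

Our contributions are as follows.

1. We give a short proof of their Theorem 2, and show that the cKG policy satisfies its hypothesis. The only probabilistic limit theorem needed is the strong law of large numbers.
2. We obtain the conclusion for every true objective and set of constraints. Martingale arguments give it for almost every draw from the prior.
3. We disprove their Theorem 1 and replace it. Every design is sampled at least once, and if the objective is noisy, every *feasible* design is sampled infinitely often.

Section 2 reviews earlier proofs, and Sections 3 and 4 set out the problem and the algorithm. Section 5 gives the counterexample and Section 6 discusses limitations. The complete consistency proof is in Appendix A. Appendix B is an extension to noisy constraints.

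## 2 Literature Review

Frazier et al. (2008) proved consistency of the unconstrained Knowledge Gradient (KG) for independent beliefs, and Frazier et al. (2009) for correlated beliefs. The latter obtain a limiting posterior by martingale convergence. They then show that an infinitely sampled design has zero limiting value, and that zero value forces the lookahead lines to have equal slopes. We borrow these last two ideas. Related arguments on finite domains appear in Poloczek et al. (2017) and Toscano-Palmerin and Frazier (2018).

Bect et al. (2019) developed a supermartingale theory that covers KG on compact domains, and Buckingham et al. (2023) adapted it, in a lighter form, to several objectives. For independent beliefs one can instead apply the strong law along each sample path, as Yang et al. (2023) do for a variant of KG. We take this pathwise route with correlated beliefs by grouping repeated observations into averages, a device familiar from stochastic kriging (Ankenman et al., 2010).

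The closest work is Ungredda and Branke (2021). Their proof also uses equal slopes, and states without justification that the common slope is zero. We read the slope off a single infinitely sampled design. Since we keep the probability of feasibility inside each slope, the same step settles the constraints, and their Theorem 1 is no longer needed. Our numbering and comments refer to the preprint; we have not compared it with the journal version (Ungredda and Branke, 2024).

## 3 Problem Definition

Let $\mathbb X$ be a finite set and let $f,c_1,\dots,c_K:\mathbb X\to\mathbb R$ be arbitrary. The task is to maximise $f$ over $F=\{x: c_j(x)\le 0\text{ for all }j\}$. An infeasible recommendation earns zero, so the utility of a design is

$$U(x)=f(x)\,\mathbb I_{x\in F}.$$

If $\max_F f>0$, so that zero really is a penalty, the maximisers of $U$ are exactly the constrained optimisers.

The $i$-th evaluation of $x$ returns the exact constraint values and $f(x)+\epsilon_{x,i}$. The $\epsilon_{x,i}$ are independent $N(0,\sigma^2)$ variables, with $\sigma\ge0$. By the strong law, with probability one,

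$$\frac{\epsilon_{x,1}+\dots+\epsilon_{x,i}}{i}\longrightarrow0\quad\text{as }i\to\infty,\text{ for every }x\in\mathbb X. \tag{1}$$

We fix an outcome satisfying (1). All later expectations are integrals that the algorithm computes from its own model.

## 4 The cKG Algorithm

### 4.1 Statistical Model

The objective and the constraints have independent GP priors with fixed hyperparameters. The prior means are arbitrary and the kernel matrices on $\mathbb X$ are positive definite. This includes the squared exponential model of Ungredda and Branke (2021).

After $n$ evaluations, let $T$ be the set of sampled designs. For $t\in T$, let $N^n(t)$ be the number of samples at $t$ and $\bar y^n(t)$ their average objective value. Put

$$\Lambda^n=\operatorname{diag}\big(\sigma^2/N^n(t)\big)_{t\in T},\qquad \beta^n(x)=\big(k^0(T,T)+\Lambda^n\big)^{-1}k^0(T,x).$$

The averages are sufficient statistics, so the posterior mean and covariance of the objective are

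$$
\begin{aligned}
\mu^n(x)&=\mu^0(x)+\big(\bar y^n-\mu^0(T)\big)^{\top}\beta^n(x),\\
k^n(z,x)&=k^0(z,x)-k^0(z,T)\,\beta^n(x).
\end{aligned}\tag{2}
$$

### 4.2 Recommended Solution

Let $\mathrm{PF}^n(x)$ be the posterior probability that $x$ is feasible. The constraints are observed exactly, so their posterior changes only when a new design is sampled. At an unsampled design they are independent Gaussians with positive variances. Hence

$$\mathrm{PF}^n(x)=\mathbb I_{x\in F}\ \text{ for }x\in T,\qquad \mathrm{PF}^n(x)>0\ \text{ for }x\notin T. \tag{3}$$

The recommendation $x_r^n$ is any maximiser of $u^n(x)=\mu^n(x)\,\mathrm{PF}^n(x)$.

### 4.3 Acquisition Function

If $x$ is sampled next, the model predicts that $u^{n+1}(z)$ will equal

$$V_z=\big(\mu^n(z)+\tilde\sigma^n(z,x)Z\big)P_z,\qquad \tilde\sigma^n(z,x)=\frac{k^n(z,x)}{\sqrt{k^n(x,x)+\sigma^2}}, \tag{4}$$

with $0/0=0$. Here $Z$ is standard normal and $P_z\in[0,1]$ is the updated probability of feasibility of $z$. The vector $(P_z)$ is independent of $Z$, and $\mathbb E[P_z]=\mathrm{PF}^n(z)$ by the tower property. Writing $r=x^n_r$, the acquisition function is

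$$\mathrm{cKG}^n(x)=\mathbb E\Big[\max_z V_z-V_r\Big]=\mathbb E\Big[\max_z V_z\Big]-\max_z u^n(z). \tag{5}$$

The first form shows that it is non-negative.

After a finite initial design, the cKG policy always samples a maximiser of (5), breaking ties arbitrarily. Theorem 1 in Appendix A shows that $u^n\to U$ under this policy, so that all but finitely many recommendations are optimal.

## 5 A Two-Point Example

We show that cKG can abandon a design for good, even with a noisy objective and no ties. Take $\mathbb X=\{a,b\}$, $F=\{a\}$ and $\sigma>0$. Give the objective unit prior variances and correlation $\rho\in(0,1)$, as a squared exponential kernel does. Let the initial design sample each point once.

From then on $P_a=1$ and $P_b=0$, so

$$\mathrm{cKG}^n(x)=\mathbb E\big[(\mu^n(a)+\tilde\sigma^n(a,x)Z)^+\big]-\mu^n(a)^+ .$$

For $s>0$, the derivative of $\mathbb E[(m+sZ)^+]$ in $s$ is the standard normal density at $m/s$, which is positive. A larger positive slope $\tilde\sigma^n(a,x)$ therefore gives a strictly larger acquisition value.

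Put $\alpha=1/(1-\rho^2)$. Inverting the posterior precision matrix $(k^0)^{-1}+(\Lambda^n)^{-1}$ shows that $k^n$ is a positive multiple of

$$\begin{pmatrix}\alpha+N^n(b)/\sigma^2&\alpha\rho\\ \alpha\rho&\alpha+N^n(a)/\sigma^2\end{pmatrix}.$$

If $N^n(a)\ge N^n(b)$, then $0<k^n(a,b)<k^n(a,a)\le k^n(b,b)$. This gives $0<\tilde\sigma^n(a,b)<\tilde\sigma^n(a,a)$, so the policy samples $a$. By induction, $b$ is never sampled again, whatever the observations.

The event $F=\{a\}$ has positive prior probability. Theorem 1 of Ungredda and Branke (2021) therefore also fails as an almost sure statement under the prior.

## 6 Conclusion

Consistency of cKG follows from looking at one design that is sampled infinitely often. Its acquisition value tends to zero and, in the limit, bounds all the others. Its lookahead line is horizontal, which leaves no room for uncertainty at any design that might be feasible.

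The result has some limitations. First, like the original analysis, it concerns a finite design space, fixed hyperparameters and exact evaluation of (5). Second, it gives no rate of convergence. Finally, positive definiteness cannot simply be dropped. Suppose that $f\equiv1$ is known in advance, all designs are feasible, and only one of several is ever sampled. Then cKG vanishes everywhere, yet only the sampled design maximises $u^\infty$, while every design maximises $U$.

## A Theoretical Results

Consider any infinite sequence of sampled designs. Since $\mathbb X$ is finite, the set $T$ eventually stops growing, and we only consider $n$ beyond that time. Define the set of *resolved* designs,

$$R=\{x\in T:\ \sigma^2/N^n(x)\to0\}.$$

Fix a design $w$ that is sampled infinitely often. Then $w\in R$.

Theorem 1 rests on two lemmas. The first says that the objective is learned exactly on $R$ and nowhere else.

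**Lemma 1.** *The functions $\mu^n$, $k^n$, $\mathrm{PF}^n$ and $\mathrm{cKG}^n$ converge, and (2)–(5) hold with $n=\infty$. If $x\in R$, then $\mu^\infty(x)=f(x)$ and $k^\infty(\cdot,x)=0$. If $x\notin R$, then $k^\infty(x,x)>0$.*

*Proof:*

Each $\sigma^2/N^n(t)$ is non-increasing, so $\Lambda^n\to\Lambda^\infty\ge0$. By (1), $\bar y^n(t)\to f(t)$ on $R$, while on $T\setminus R$ the average is eventually constant. The matrix $k^0(T,T)+\Lambda^\infty$ is positive definite, so (2) passes to the limit.

The slopes $\tilde\sigma^n$ converge to $\tilde\sigma^\infty$, because their denominators are at least $\sigma$ when $\sigma>0$, and $k^n$ is constant in $n$ when $\sigma=0$. The constraint posterior no longer changes, so neither does $\mathrm{PF}^n$ or the law of $(P_z)$. Since $0\le P_z\le1$, expression (5) is Lipschitz in $(\mu^n,\tilde\sigma^n)$ and also passes to the limit.

Let $\beta=\beta^\infty(x)$, extended by zeros outside $T$, and let $e_x$ be the unit vector at $x$. If $x\in R$, then $k^0(T,x)$ is column $x$ of $k^0(T,T)+\Lambda^\infty$. Thus $\beta=e_x$, and (2) gives $\mu^\infty(x)=f(x)$ and $k^\infty(\cdot,x)=0$.

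For any $x$, expanding the right-hand side below and using the definition of $\beta$ gives

$$k^\infty(x,x)=(e_x-\beta)^{\top}k^0\,(e_x-\beta)+\sum_{t\in T}\Lambda^\infty_{tt}\,\beta_t^2 .$$

This vanishes only if $\beta=e_x$, which requires $x\in T$, and $\Lambda^\infty_{xx}=0$. These conditions mean that $x\in R$. ∎

The second lemma is the key step. A design with no remaining acquisition value is either resolved or ruled out as infeasible.

**Lemma 2.** *If $\mathrm{cKG}^\infty(x)=0$ and $\mathrm{PF}^\infty(x)>0$, then $x\in R$.*

*Proof:*

By (5), $V_z\le V_r$ almost surely for every $z$, where $r$ maximises $u^\infty$. Averaging over $(P_z)$ gives, for almost every real $Z$,

$$u^\infty(z)+\mathrm{PF}^\infty(z)\,\tilde\sigma^\infty(z,x)\,Z\ \le\ u^\infty(r)+\mathrm{PF}^\infty(r)\,\tilde\sigma^\infty(r,x)\,Z .$$

Lines that do not cross are parallel, so the slope $\mathrm{PF}^\infty(z)\,\tilde\sigma^\infty(z,x)$ is the same for all $z$. At $z=w$ it is zero, since $k^\infty(w,x)=0$ by Lemma 1. Taking $z=x$ now gives $k^\infty(x,x)=0$, and so $x\in R$ by Lemma 1. ∎

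Part (a) below contains Theorem 2 of Ungredda and Branke (2021), and part (b) makes it unconditional for the cKG policy.

**Theorem 1.** *For every $f,c_1,\dots,c_K$ and every $\sigma\ge0$, the following hold on the probability-one event (1).*

*(a) For any sampling sequence with $\mathrm{cKG}^\infty(x)=0$ for all $x$, we have $T=\mathbb X$, $F\subseteq R$ and $u^\infty=U$. In particular,*

$$\operatorname*{arg\,max}_{x\in\mathbb X}\ \mu^\infty(x)\,\mathrm{PF}^\infty(x)=\operatorname*{arg\,max}_{x\in\mathbb X}\ f(x)\,\mathbb I_{x\in F},$$

*and $x_r^n$ belongs to this set for all sufficiently large $n$.*

*(b) Under the cKG policy, $\mathrm{cKG}^\infty(x)=0$ for all $x$.*

*Proof:*

(a) A design outside $T$ would have $\mathrm{PF}^\infty>0$ by (3), and Lemma 2 would place it in $R\subseteq T$. Hence $T=\mathbb X$, and (3) gives $\mathrm{PF}^\infty(x)=\mathbb I_{x\in F}$. Lemma 2 then yields $F\subseteq R$, so $\mu^\infty=f$ on $F$ by Lemma 1. Therefore $u^n\to U$. As $\mathbb X$ is finite, every maximiser of $u^n$ maximises $U$ once $n$ is large.

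(b) The policy selects $w$ infinitely often, so $0\le\mathrm{cKG}^n(x)\le\mathrm{cKG}^n(w)$ for infinitely many $n$, and hence in the limit. For the candidate $w$ we have $\tilde\sigma^\infty(\cdot,w)=0$ by Lemma 1. We also have $P_z=\mathrm{PF}^\infty(z)$, because the constraints at $w$ are already known. Thus $V_z=u^\infty(z)$ for all $z$, and $\mathrm{cKG}^\infty(w)=0$. ∎

The event (1) involves only the noise, so the theorem also holds almost surely when $f$ and the constraints are drawn from their priors. For $\sigma>0$, the inclusion $F\subseteq R$ says that every feasible design is sampled infinitely often.

## B Noisy Constraints

This extension is not needed for Theorem 1. It shows that the claim refuted in Section 5 becomes true when every output is noisy.

**Theorem 2.** *Let $\sigma>0$, and let each $c_j$ be observed and modelled with independent $N(0,\tau_j^2)$ noise, where $\tau_j>0$. Assume that $c_j(x)\ne0$ for all $j$ and $x$, which has probability one under the prior. Then, almost surely, the cKG policy samples every design infinitely often and $u^n\to U$.*

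*Proof:*

Here $R$ is the set of designs sampled infinitely often. Fix an outcome on which (1) holds for all $K+1$ outputs. The statements of Lemma 1 about means and covariances then apply to each constraint posterior $(\mu^n_j,k^n_j)$. For a candidate $x$, define $\tilde\sigma_j^n$ as in (4) with noise variance $\tau_j^2$. With independent standard normal $Z_j$, we have

$$P_z=\prod_{j=1}^K\Phi\left(-\frac{\mu_j^n(z)+\tilde\sigma_j^n(z,x)Z_j}{\sqrt{k_j^n(z,z)-\tilde\sigma_j^n(z,x)^2}}\right),$$

and $\mathrm{PF}^n(z)$ is the same product with each $\tilde\sigma^n_j$ replaced by zero.

If $z\in R$, the numerators tend to $c_j(z)\neq0$ and the denominators tend to zero. Both products therefore tend to $\mathbb I_{z\in F}$.

If $z\notin R$, the Cauchy–Schwarz inequality bounds each squared denominator below by $k_j^n(z,z)\,\tau_j^2/(k_j^n(x,x)+\tau_j^2)$, which has a positive limit. Both products therefore converge, and $\mathrm{PF}^\infty(z)>0$.

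By dominated convergence, (5) and the identity $\mathbb E[P_z]=\mathrm{PF}^n(z)$ pass to the limit. For the candidate $w$, all $\tilde\sigma_j^\infty(\cdot,w)$ vanish, so the limiting $P_z$ equals $\mathrm{PF}^\infty(z)$. The proofs of Lemma 2 and Theorem 1(b) now apply, and show that every design with $\mathrm{PF}^\infty>0$ lies in $R$. Since $\mathrm{PF}^\infty>0$ outside $R$, we conclude that $R=\mathbb X$, and hence $u^\infty=U$. ∎
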